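# Limiting distributions of convex rank correlation estimators: a proof without uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Niemiro and Rejchel (Stat Papers 50:887–893, 2009) proved that a minimizer of a convex U-process of order two is asymptotically normal, provided that the expected criterion has a positive definite Hessian at its minimum and the subgradients are square integrable near that point. Their motivating example is a rank correlation estimator built on the hinge loss. We give a short proof of their theorem under the same assumptions. It uses neither the convexity lemma nor any other uniform approximation. Instead, an elementary inequality locates the minimizer from subgradients at finitely many nonrandom points.

**Keywords** Ranking · Convex minimization · Subgradient · Convexity lemma · Asymptotic normality · U-statistics

## 1 Introduction

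### 1.1 Ranking by convex minimization

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The vector $X_i\in\mathbb R^d$ lists the features of an object, and the number $Y_i$ fixes its place in an ordering. A linear ranking rule tries to reproduce this ordering by the scores $\theta^TX_i$. The maximum rank correlation (MRC) estimator of Han (1987), whose limit law is derived in Sherman (1993), chooses $\theta$ so that as few pairs as possible are ranked wrongly. This count is discontinuous and hard to minimize. Following a proposal of Bobrowski (2007), Niemiro and Rejchel (2009) studied the convex substitute

$$\Psi_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j)\,\psi\big(\theta^T(X_i-X_j)\big),\qquad \psi(u)=\max(0,1-u).\tag{1}$$

Its minimizer is called the $\psi$-MRC estimator.

Their main result, Theorem 2 below, concerns any U-statistic of order two whose kernel is convex in the parameter. It says that the minimizer is asymptotically normal if the expected criterion has a positive definite Hessian at its minimum and the subgradients are square integrable nearby. The purpose of this note is to simplify the proof.

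### 1.2 Earlier proofs and the present one

For sample averages, theorems of this kind are due to Haberman (1989), Niemiro (1992) and Hjort and Pollard (1993); see also Pollard (1991). Bose (1998) treats U-statistics of any order, and Brunel (2025) allows convex constraints. The simplest argument known to us in arbitrary dimension is that of Hjort and Pollard. Like the proof of Niemiro and Rejchel, it has three stages:

1. The rescaled criterion is approximated by a random quadratic function at each fixed point.
2. The *convexity lemma* makes the approximation uniform on compact sets.
3. A comparison on a small sphere shows that the two functions have nearby minimizers.

The second stage is usually a citation. Behind it stands either Theorem 10.8 of Rockafellar (1970) together with a diagonal extraction of subsequences (Andersen and Gill 1982; Brunel 2025, Corollary 1), or the direct argument of Pollard (1991, Sect. 6), which bounds the function from above and from below between the points of a grid.

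We remove this stage. A subgradient at a single point excludes a whole half-space of candidates for the minimizer, and finitely many such exclusions are enough. Nothing has to be estimated between the points. Lemma 1, which needs little more than the triangle inequality, thus replaces both the second and the third stage. Its proof is about as long as that of the third stage alone. The first stage is carried out for subgradients instead of function values, at the cost of one extra inequality, (7) below.

The ingredients have a history. For $d=1$ it is classical to locate the minimizer by the sign of a derivative at a fixed point; see Huber (1964) and, for U-processes, Ferger (2025). Our proof can be read as a multivariate form of that argument. Exclusion of half-spaces is the principle of cutting-plane algorithms. Testing a solution against a monotone map at other points, and rewriting $x^Ty\le0$ as $|x+y|\le|x-y|$, are devices of Minty (1962). Linear approximations of estimating functions appear in Jurečková (1971), Brown (1985), Niemiro (1992) and Bose (1998), where they are made uniform; see also Ritov (1987). The monotone convergence argument leading to (6) is taken from Niemiro (1992) and Niemiro and Rejchel (2009). Our contribution is Lemma 1 and its use to bypass uniformity.

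## 2 Consistency and the limiting distribution

Let $Z_1,Z_2,\dots$ be independent and identically distributed. Let $f(\theta,z_1,z_2)$ be real-valued, convex in $\theta\in\mathbb R^d$ and measurable in $(z_1,z_2)$. Put

$$Q(\theta)=\mathbb Ef(\theta,Z_1,Z_2),\qquad Q_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}f(\theta,Z_i,Z_j).$$

Throughout, $Q$ is finite and has a minimizer $\theta_0$. By $\theta_n$ we mean any random vector that minimizes $Q_n$ whenever the minimum is attained.

Let $g(\theta,z_1,z_2)$ be a subgradient of $f$ with respect to $\theta$, measurable in $(z_1,z_2)$. We omit the last two arguments of $f$ and $g$ when they are $Z_1,Z_2$. Thus

$$v^Tg(\theta)\le f(\theta+v)-f(\theta)\qquad\text{for all }\theta,v\in\mathbb R^d.\tag{2}$$

Taking $v=\pm e_k$, where $e_1,\dots,e_d$ is the standard basis, shows that $g(\theta)$ is integrable. Averaging (2) shows that $\mathbb Eg(\theta)$ is a subgradient of $Q$ at $\theta$, and that

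$$U_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}g(\theta,Z_i,Z_j)$$

is a subgradient of $Q_n$ at $\theta$.

We use the same three textbook facts about U-statistics as Niemiro and Rejchel (Hoeffding 1948; Serfling 1980, Sects. 5.2–5.5). Let $h=h(Z_1,Z_2)$ be a vector-valued kernel, and let $\bar h_n$ be the average of $h(Z_i,Z_j)$ over distinct $i,j\le n$.

- **(U1)** If $\mathbb E|h|<\infty$, then $\bar h_n\to\mathbb Eh$ almost surely.
- **(U2)** If $\mathbb E|h|^2<\infty$, then $n\,\mathbb E|\bar h_n-\mathbb Eh|^2\le2\,\mathbb E|h|^2$.
- **(U3)** If $\mathbb E|h|^2<\infty$ and $\mathbb Eh=0$, then $\sqrt n\,\bar h_n\to_d\mathcal N(0,\mathbb EBB^T)$, where $B=\mathbb E[h(Z_1,Z_2)+h(Z_2,Z_1)\mid Z_1]$. The limit may be degenerate.

The kernel need not be symmetric, since symmetrization preserves $\bar h_n$ and does not increase $\mathbb E|h|^2$.

Call $N\subset\mathbb R^d$ an *$\varepsilon$-net* for a set $K$ if every point of $K$ is within distance $\varepsilon$ of some point of $N$. We do not require $N\subset K$. The following lemma compares a convex function with $\frac12|t-a|^2$, whose gradient is $t-a$.

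**Lemma 1** *Let $F:\mathbb R^d\to\mathbb R$ be convex, let $\varepsilon>0$, and let $N$ be a finite $\varepsilon$-net for the closed ball with centre $a$ and radius $3\varepsilon$. Suppose that at each $t\in N$ the function $F$ has a subgradient $t-a+r(t)$ with $|r(t)|\le\varepsilon$. Then $F$ attains its minimum, and every minimizer $b$ satisfies $|b-a|<6\varepsilon$.*

*Proof* Take any $b$ with $F(b)\le\min_NF$, and put $m=(a+b)/2$. For $t\in N$,

$$(b-t)^T\big(t-a+r(t)\big)\le F(b)-F(t)\le0 .$$

Since $x^Ty\le0$ is equivalent to $|x+y|\le|x-y|$, we get $|2(m-a)+r(t)|\le|2(m-t)-r(t)|$. Hence

$$|m-a|\le|m-t|+\varepsilon\qquad\text{for all }t\in N.\tag{3}$$

Suppose that $|m-a|\ge3\varepsilon$. Move from $a$ a distance $3\varepsilon$ towards $m$, and choose $t\in N$ within $\varepsilon$ of the point reached. Then $|m-t|\le|m-a|-2\varepsilon$, contrary to (3). Therefore $|b-a|=2|m-a|<6\varepsilon$.

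In particular, the nonempty set $\{F\le\min_NF\}$ is bounded. Being continuous, $F$ attains its minimum, and every minimizer lies in this set. □

Asymptotic normality will be proved without appeal to consistency. For completeness, we first show that the consistency theorem of Niemiro and Rejchel also follows from subgradients at finitely many points.

**Theorem 1** *If $Q$ has no minimizer other than $\theta_0$, then $\theta_n\to\theta_0$ almost surely.*

*Proof* Take $\theta_0=0$ and write $\gamma(t)=\mathbb Eg(t)$. For $t\ne0$ we have $t^T\gamma(t)\ge Q(t)-Q(0)>0$. Fix $\varepsilon>0$. Each point $b$ of the sphere $|b|=\varepsilon$ lies in the open half-space $\{x:(x-t)^T\gamma(t)>0\}$ with $t=b/2$. By compactness there is a finite set $N$ such that

$$\min_{t\in N}t^T\gamma(t)>0,\qquad \min_{|b|=\varepsilon}\,\max_{t\in N}\,(b-t)^T\gamma(t)>0 .$$

Both left-hand sides are continuous in the finitely many vectors $\gamma(t)$. By (U1), almost surely both inequalities hold for all large $n$ with $U_n(t)$ in place of $\gamma(t)$. The convex set

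$$\{b:(b-t)^TU_n(t)\le0\text{ for all }t\in N\}$$

then contains $0$ and misses the sphere, so it lies inside the sphere. It also contains $\{Q_n\le\min_NQ_n\}$. Hence $Q_n$ attains its minimum and $|\theta_n|<\varepsilon$. □

We come to the main result, Theorem 2 of Niemiro and Rejchel (2009).

**Theorem 2** *Let $Q$ be twice differentiable at $\theta_0$, with positive definite Hessian $H$. Let $\mathbb E|g(\theta,Z_1,Z_2)|^2<\infty$ for every $\theta$ in some neighborhood of $\theta_0$. Then*

$$\sqrt n\,(\theta_n-\theta_0)=-H^{-1}\sqrt n\,U_n(\theta_0)+o_P(1)\;\longrightarrow_d\;\mathcal N(0,H^{-1}GH^{-1}),$$

*where $G=\mathbb EAA^T$ and $A=\mathbb E[g(\theta_0,Z_1,Z_2)+g(\theta_0,Z_2,Z_1)\mid Z_1]$.*

*Proof* Replacing $f(\theta)$ by $f(\theta_0+H^{-1/2}\theta)$ and $g(\theta)$ by $H^{-1/2}g(\theta_0+H^{-1/2}\theta)$, we may assume that $\theta_0=0$ and $H=I$. Near $0$ the subgradient $\mathbb Eg(\theta)$ is the gradient of $Q$, so

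$$\mathbb Eg(0)=0,\qquad\sqrt n\,\mathbb Eg(t/\sqrt n)\to t\quad\text{for each }t.\tag{4}$$

Put $a_n=-\sqrt n\,U_n(0)$. By (U3), $a_n\to_d\mathcal N(0,G)$, so it suffices to prove that $\sqrt n\,\theta_n-a_n\to_P0$. The convex function $F_n(t)=nQ_n(t/\sqrt n)$ has at $t$ the subgradient $\sqrt n\,U_n(t/\sqrt n)=t-a_n+r_n(t)$, where

$$r_n(t)=\sqrt n\,\big[U_n(t/\sqrt n)-U_n(0)\big]-t .$$

*Step 1: $r_n(t)\to_P0$ for each fixed $t$.* Let $\Delta_n(t)=g(t/\sqrt n)-g(0)$. By (4) and (U2),

$$\mathbb Er_n(t)\to0,\qquad\mathbb E|r_n(t)-\mathbb Er_n(t)|^2\le2\,\mathbb E|\Delta_n(t)|^2 .\tag{5}$$

For fixed $v$, consider $T_n(v)=v^T\Delta_n(v)$. By (2), the function $s\mapsto v^Tg(sv)$ is nondecreasing, so the variables $T_n(v)$ are nonnegative and nonincreasing in $n$. Their means tend to zero by (4), so their limit is zero almost surely. They are square integrable for large $n$, and dominated convergence gives

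$$\mathbb E\,T_n(v)^2\to0.\tag{6}$$

Next, three applications of (2) give

$$v^Tg(\theta)\le[f(\theta+v)-f(0)]-[f(\theta)-f(0)]\le(\theta+v)^Tg(\theta+v)-\theta^Tg(0).\tag{7}$$

Subtract $v^Tg(0)$ from both ends, and take $\theta=t/\sqrt n$ and $v=\pm e_k/\sqrt n$. The result is

$$-T_n(t-e_k)\le e_k^T\Delta_n(t)\le T_n(t+e_k),\qquad k=1,\dots,d.$$

Thus $\mathbb E|\Delta_n(t)|^2\to0$ by (6), and $r_n(t)\to_P0$ by (5).

*Step 2: locating the minimizer.* Fix $\varepsilon,M>0$ and a finite $\varepsilon$-net $N$ for the ball $|t|\le M+3\varepsilon$. If $|a_n|\le M$ and $|r_n(t)|\le\varepsilon$ for all $t\in N$, then Lemma 1 applies to $F_n$ with $a=a_n$, and $\sqrt n\,\theta_n$ is a minimizer of $F_n$. Consequently

$$\mathbb P\big(|\sqrt n\,\theta_n-a_n|\ge6\varepsilon\big)\le\mathbb P(|a_n|>M)+\sum_{t\in N}\mathbb P\big(|r_n(t)|>\varepsilon\big).$$

By Step 1 the finite sum tends to zero as $n\to\infty$. Since $a_n$ is bounded in probability, letting $M\to\infty$ completes the proof. □

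*Remark* Twice differentiability entered only through (4). The proof therefore remains valid if it is understood in the weaker sense of a second-order Taylor expansion, which after normalization reads $Q(\theta)=Q(0)+\frac12|\theta|^2+o(|\theta|^2)$. Indeed, (2) then gives

$$v^T\sqrt n\,\mathbb Eg(t/\sqrt n)\le n\big[Q((t+v)/\sqrt n)-Q(t/\sqrt n)\big]\to v^Tt+\tfrac12|v|^2 .$$

Take $v=\pm\delta e_k$, divide by $\delta$ and let $\delta\downarrow0$. This yields the limit in (4), and the case $t=0$ yields $\mathbb Eg(0)=0$.

We finally return to the criterion (1), with expectation $\Psi(\theta)=\mathbb E\Psi_n(\theta)$. Its kernel has the subgradient

$$g(\theta,z_1,z_2)=(x_2-x_1)\,\mathbb I\big(y_1>y_2,\ \theta^T(x_1-x_2)<1\big),$$

whose norm is at most $|x_1-x_2|$. The two theorems specialize as follows.

**Corollary 1** *If $\Psi$ is finite and has a unique minimizer $\theta_0$, then the $\psi$-MRC estimator $\theta_n$ converges to $\theta_0$ almost surely. Suppose in addition that $\mathbb E|X_1|^2<\infty$ and that $\Psi$ is twice differentiable at $\theta_0$ with positive definite Hessian $H$. Then $\sqrt n\,(\theta_n-\theta_0)\to_d\mathcal N\big(0,H^{-1}(\mathbb EAA^T)H^{-1}\big)$, where*

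$$A=\mathbb E\big[-W\,\mathbb I(\theta_0^TW<1)\mid Z_1\big],\qquad W=\operatorname{sign}(Y_1-Y_2)\,(X_1-X_2).$$

A formula for $H$ under further conditions on the distribution of the data is given at the end of Niemiro and Rejchel (2009).
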